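# Beyond Second-Order Guarantees: Spectral Minimax Rates for Model-Based Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations adversarial imitation learning (AIL) needs when the dynamics are known but noisy and the expert is an arbitrary Markov policy. The second-order bound of Li, Zhou and Zhang (2025) is of order $\epsilon^{-2}$ whenever the expert's return has constant variance. We determine how far this can be improved for controlled random walks, in which actions slightly tilt a vertex-transitive passive chain.

In every such MDP, the number of demonstrations needed is the solution $k$ of $k\lambda_k\approx\epsilon^{-2}$, up to logarithms and a factor $k^{o(1)}$. Here $\lambda_k$ is the $k$-th relaxation rate of the passive chain. On a large $d$-dimensional slippery grid, the minimax imitation gap with $N$ demonstrations and reward class $\mathcal R$ is
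$$\tilde\Theta\big(\sqrt{\log|\mathcal R|}\;N^{-1/2-1/d}\big),$$
for deterministic and stochastic experts alike. The demonstration complexity is therefore $\epsilon^{-2/3}$, $\epsilon^{-1}$ and $\epsilon^{-6/5}$ in dimensions one, two and three, while their algorithm MB-AIL needs $\epsilon^{-2}$ on the same grids. No policy class or smoothness of the expert is assumed.

## 1 Introduction

Imitation learning seeks a policy that performs as well as an expert, using demonstrations in place of rewards. Behavioral cloning (BC) estimates the expert's actions and pays for the size of a policy class. AIL estimates the expert's value under each reward in a class $\mathcal R$ and then plans to match these values.

Li, Zhou and Zhang (2025) prove that their model-based algorithm MB-AIL needs $\tilde O(\sigma_E^2\log|\mathcal R|/\epsilon^2+\log|\mathcal R|/\epsilon)$ demonstrations, where $\sigma_E^2$ is the variance of the expert's return. Their Remark 5.7 and Table 2 draw two conclusions. First, transition noise forces AIL into the $\epsilon^{-2}$ regime even for a deterministic expert. Second, outside the tabular setting, rates are $\epsilon^{-1}$ in deterministic problems and $\epsilon^{-2}$ in stochastic ones.

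In their hard instance, the trajectory enters an absorbing state after one step, so its randomness is never forgotten. Noise in a slippery GridWorld behaves differently. It adds variance, but it also erases the past, and a Markov expert has no memory besides the state. This suggests the question:

> *In a given noisy environment, what determines the number of demonstrations needed to imitate an arbitrary Markov expert?*

We answer it for controlled random walks, a discrete counterpart of diffusions with bounded controlled drift. Our contributions are the following.

- **A characterization for every MDP in the class.** Upper and lower bounds show that the effective variance is $1/\lambda_N$ rather than $\sigma_E^2$ (Theorems 5.1 and 5.4, Corollary 5.6).
- **Sharp rates on grids.** The minimax gap is $\tilde\Theta(\sqrt{\log|\mathcal R|}\,N^{-1/2-1/d})$, with no dependence on the horizon or grid size (Theorems 5.2 and 5.5). Infinitely many exponents occur, and one is faster than the deterministic rate $1/N$.
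- **A separation from MB-AIL.** On the same grids, MB-AIL has gap $\Omega(N^{-1/2})$ however many interactions it uses (Theorem 5.5).

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They depend only on the control strength $b$ and, on grids, the dimension $d$. The symbols $\tilde O,\tilde\Theta$ hide logarithms, and $\nu(u)=\sum_s\nu(s)u(s)$.

## 2 Related Works

**Upper bounds for imitation learning.** Moment matching has an $\epsilon^{-2}$ demonstration bound (Abbeel and Ng, 2004; Syed and Schapire, 2007), which Li et al. (2025) refine by the variance. The faster rates we know for the imitation gap require a small state space or a structured expert (Rajaraman et al., 2020; Xu et al., 2023; Foster et al., 2024).

The closest method is replay estimation (Swamy et al., 2022). It uses the model to remove transition noise wherever the expert's action can be predicted. Our method works even when the actions cannot be predicted. The recent $1/N$ rates of Zhou et al. (2026) and Schlaginhaufen and Kamgarpour (2026) concern a regularized gap and an excess KL risk, respectively.

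**Lower bounds for imitation learning.** The bounds of Rajaraman et al. (2020), Foster et al. (2024) and Li et al. (2025) each construct a hard MDP. Our general lower bound holds in every MDP of the class we study. The reduction from imitation to expert value estimation appears in Rajaraman et al. (2021).

**Variance reduction and spectral methods.** The exponent $1/2+1/d$ is Bakhvalov's (1959) rate for randomized integration of Lipschitz functions, and hiding random bits in unvisited cells is his lower-bound method. Control variates beat the Monte Carlo rate for smooth integrands (Oates et al., 2017; Leluc et al., 2023).

Martingale control variates appear in Henderson and Glynn (2002), and Belomestny et al. (2018) fit them by regression for a known diffusion. In our problem the closed-loop dynamics are unknown, and neither the expert nor the reward is smooth.

We also use the least-squares stability argument of Cohen et al. (2013). Our general lower bound adapts the rounding of spectral embeddings behind higher-order Cheeger inequalities (Louis et al., 2012; Lee et al., 2014).

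**Table 1.** Demonstration complexity for returns in $[0,1]$. The first two bounds grow with the grid size when the expert is unrestricted.

| Result | Expert | Demonstrations |
|---|---|---|
| Rajaraman et al. (2020), Xu et al. (2023) | deterministic | $\tilde O(\sqrt H\lvert\mathcal S\rvert/\epsilon)$ |
| Foster et al. (2024) | deterministic, in a class $\Pi$ | $\tilde O(\log\lvert\Pi\rvert/\epsilon)$ |
| Li et al. (2025), $\sigma_E^2=\Theta(1)$ | stochastic allowed | $\tilde O(\log\lvert\mathcal R\rvert/\epsilon^2)$ |
| **This paper**, controlled walk, fixed $\lvert\mathcal R\rvert$ | any Markov | $k^{1+o(1)}$ up to logarithms, where $k\lambda_k\approx\epsilon^{-2}$ |
| **This paper**, grid | any Markov | $\tilde\Theta\big((\log\lvert\mathcal R\rvert/\epsilon^2)^{d/(d+2)}\big)$ |

## 3 Preliminaries

**Episodic MDPs and imitation.** The state and action spaces $\mathcal S,\mathcal A$ are finite, the horizon is $H$, and the kernel $P$ is time-homogeneous. The initial state has the uniform law $\nu$. The class $\mathcal R$ is a finite set of rewards $r:\mathcal S\times\mathcal A\to[0,1/H]$, and $J_r(\pi)=\mathbb E^\pi\sum_{h\le H}r(s_h,a_h)$.

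The expert $\pi^E$ is any Markov policy, possibly randomized and time-dependent. The learner knows $P$ and $\mathcal R$, receives $N$ independent expert trajectories, and outputs a policy $\hat\pi$. Its loss is
$$\operatorname{Gap}(\hat\pi)=\max_{r\in\mathcal R}\,[J_r(\pi^E)-J_r(\hat\pi)].$$
Since $P$ is known, our lower bounds hold for any number of online interactions.

**Assumption 3.1 (Passive chain).** $P_0$ is a known symmetric stochastic matrix on $\mathcal S$ with eigenvalues $1=\beta_1\ge\beta_2\ge\dots\ge0$. It is invariant under a transitive group of permutations of $\mathcal S$.

The lazy random walk on any vertex-transitive graph qualifies. Put $\beta_k=0$ for $k>|\mathcal S|$, and define
$$\lambda_k=1+H(1-\beta_k).$$

**Assumption 3.2 (Bounded control).** For some $b>0$ with $H\ge4b^2$, and all $s,a,s'$,
$$|P(s'|s,a)-P_0(s'|s)|\le bH^{-1/2}P_0(s'|s).$$

At this scale, both control and noise can have a constant effect over an episode.

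**Definition 3.3 (Slippery grid).** Let $\mathcal S=\mathbb Z_L^d$, $H=L^2$ and $\mathcal A=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. Under $P_0$, each coordinate independently moves by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The controlled kernel is
$$P(s+z|s,a)=P_0(s+z|s)\,(1+b\langle a,z\rangle/L).$$

The eigenvalues are $\prod_i\cos^2(\pi j_i/L)$ for integer vectors $j\in(-L/2,L/2]^d$. Hence $\lambda_k\asymp k^{2/d}$ for $k\le L^d$.

## 4 Imitation with Spectral Control Variates

Fix $k\ge2$. Let $\Phi$ be the span of the eigenvectors of $P_0$ with eigenvalue greater than $\beta_k$, so that $\dim\Phi<k$. Set
$$\ell=\lceil6H\log(k\lambda_k)/\lambda_k\rceil,\qquad \tau=\ell/H,\qquad T=\lceil H/\ell\rceil,\qquad Q=P_0^\ell .$$
Then $1/\lambda_k\le\tau\le9\log(k\lambda_k)/\lambda_k$.

Cut each trajectory into $T$ blocks of length $\ell$, the last possibly shorter. Let $X_m$ be the first state of block $m$, and let $R_m$ be the block's total reward under a given $r$.

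For $m<T$, relabel the pairs in block $m$ as $(s_j,a_j)_{j\le\ell}$, with $s_{\ell+1}=X_{m+1}$. For $u:\mathcal S\to\mathbb R$, put $u^{(j)}=P_0^{\ell-j}u$ and
$$D_m[u]=\sum_{j=1}^\ell\big(Pu^{(j)}(s_j,a_j)-P_0u^{(j)}(s_j)\big),\qquad M_m[u]=\sum_{j=1}^\ell\big(u^{(j)}(s_{j+1})-Pu^{(j)}(s_j,a_j)\big).$$
Both can be computed from a demonstration. They separate the effect of the actions from the noise, since telescoping gives
$$u(X_{m+1})=Qu(X_m)+D_m[u]+M_m[u].\tag{1}$$
In the last block we only use $u=0$, with $D_T[0]=M_T[0]=0$.

For a sequence $u=(u_1,\dots,u_{T+1})$ with $u_{T+1}=0$, define the *corrected return*
$$G(u)=\sum_mR_m-\sum_mM_m[u_{m+1}]-u_1(X_1)+\nu(u_1).$$
For every fixed $u$, its mean is $J_r(\pi^E)$.

**Procedure A. Fitting the correction.** Take $n$ training trajectories and set $\hat u_T=\hat u_{T+1}=0$. For $m=T-1,\dots,1$, let
$$\hat f_m\in\arg\min_{f\in\Phi}\sum_{i=1}^n\big(f(X_m^i)-R_{m+1}^i-D_{m+1}^i[\hat u_{m+2}]\big)^2,\qquad\hat u_m=Q\hat u_{m+1}+\hat f_m.$$
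If $\tau>\tau_0:=\min\{1/2,1/(72b^2)\}$, use $\hat u=0$ instead.

The response from block $m+1$ is regressed on the state *one block earlier*. The intervening noise makes the regression function nearly an element of $\Phi$, however irregular the expert is.

**Procedure B. Matching the corrected values.** Form $B$ pairs of training and test sets in one of two ways.

- The *independent split* uses $2B$ disjoint sets of size $\lfloor N/2B\rfloor$.
- The *shared split* uses one common training set of size $\lfloor N/2\rfloor$ and $B$ test sets of size $\lfloor N/2B\rfloor$, all disjoint.

For each $r$ and each pair, fit $\hat u$ on the training set and average $G(\hat u)$ over the test set. Let $\hat J_r$ be the median of the $B$ averages. Output
$$\hat\pi\in\arg\min_\pi\max_{r\in\mathcal R}\,[\hat J_r-J_r(\pi)].$$
This is a linear program over occupancy measures. Comparing its value with that of $\pi^E$ gives
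$$\operatorname{Gap}(\hat\pi)\le2\max_{r\in\mathcal R}|\hat J_r-J_r(\pi^E)|.\tag{2}$$

## 5 Theoretical Analysis

### 5.1 Upper Bounds

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.2 hold. Let $k\ge2$, $\delta\in(0,1/2]$ and $\iota=\log(|\mathcal R|/\delta)$. Suppose also that
$$N\ge C\iota\,k\,e^{C\sqrt{\log k}}\log(k\lambda_k).$$
For every Markov expert, the independent split with $B=\lceil8\iota\rceil$ gives, with probability at least $1-\delta$,
$$\operatorname{Gap}(\hat\pi)\le C\sqrt{\frac{\iota\log(k\lambda_k)}{N\lambda_k}}.$$

**Theorem 5.2.** On the slippery grid, let $C\le N\le L^d$ and $\log|\mathcal R|\le cN$. Use the shared split with $k=\lfloor cN/\log N\rfloor$ and $B=\lceil8\log(3N^2|\mathcal R|)\rceil$. For every Markov expert,
$$\operatorname{Gap}(\hat\pi)\le C\sqrt{\log(N|\mathcal R|)}\,\Big(\frac{\log N}{N}\Big)^{1/2+1/d},$$
both with probability at least $1-N^{-2}$ and in expectation.

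The proofs are in Appendix A.

**Remark 5.3 (Learned models).** Suppose a model $\hat P$ satisfies the hypotheses, and its trajectory laws are within squared Hellinger distance $\gamma$ of the true ones for all policies. Total variation is at most Hellinger distance, so using $\hat P$ adds at most $\sqrt{N\gamma}$ to the failure probability and $2\sqrt\gamma$ to the gap.

### 5.2 Minimax Lower Bounds

**Hard instances.** We divide space and time into cells that a trajectory visits with probability $O(1/N)$. In each cell, an independent random bit selects the expert's action. A constant fraction of these bits is never observed. The spectrum controls how long such cells can last, and hence how much the unseen bits affect the value.

**Theorem 5.4.** Take any MDP satisfying Assumptions 3.1 and 3.2, and any two distinct actions $a^0,a^1$. Let $r=\mathbf 1\{a=a^1\}/H$ and $\mathcal R=\{r,1/H-r\}$. For $N\ge C$ and every learner, some Markov expert has
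$$\mathbb E\operatorname{Gap}(\hat\pi)\ge\frac{c}{\sqrt{N\lambda_{40N}}\,\log N}.$$

**Theorem 5.5.** On the slippery grid, let $C\le N\le L^d$.

1. For every integer $1\le m\le cN$, there is a class of $2^m$ rewards for which every learner has $\mathbb E\operatorname{Gap}\ge c\sqrt m\,N^{-1/2-1/d}$ on some deterministic Markov expert.
2. The bound with $m=1$ also holds for the two state-only rewards $r_\pm(s)=(1\pm\sin(2\pi s^{(1)}/L))/(2H)$, where $s^{(1)}$ is the first coordinate.
3. For $\mathcal R=\{r_+,r_-\}$, every learner that ignores the demonstrated actions has $\mathbb E\operatorname{Gap}\ge cN^{-1/2}$ on some Markov expert.

MB-AIL uses the demonstrations only through their empirical returns, so part 3 applies to it. The proofs are in Appendix B.

**Corollary 5.6 (Demonstration complexity).** Take any MDP satisfying Assumptions 3.1 and 3.2, with $|\mathcal A|\ge2$. Define
$$k_\epsilon=\min\{k:k\lambda_k\ge\epsilon^{-2}\},$$
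and suppose $k_\epsilon\ge C$. For every $\mathcal R$, expected gap $\epsilon$ is achievable against all Markov experts with
$$C\,k_\epsilon\,e^{C\sqrt{\log k_\epsilon}}\log(|\mathcal R|/\epsilon)\log(H/\epsilon)$$
demonstrations. For a class of two rewards, at least $ck_\epsilon/\log^2k_\epsilon$ are necessary.

*Proof.* For the upper bound, apply Theorem 5.1 with $k=k_\epsilon\le\lceil\epsilon^{-2}\rceil$ and $\delta=\epsilon/2$, using $\lambda_k\le H+1$. For the lower bound, take $N=\lfloor ck_\epsilon/\log^2k_\epsilon\rfloor$ with $c$ small. Then $\lambda_{40N}\le\lambda_{k_\epsilon-1}<\epsilon^{-2}/(k_\epsilon-1)$, so Theorem 5.4 gives a gap above $\epsilon$. Fewer demonstrations cannot do better. ∎

**Remark 5.7 (Examples).** Large grids have $k_\epsilon\asymp\epsilon^{-2d/(d+2)}$. Expanders of any size have $k_\epsilon\asymp1+1/(H\epsilon^2)$. For the lazy walk on $\{0,1\}^H$ with $H\ge\epsilon^{-2}$, we have $k_\epsilon\asymp\epsilon^{-2}$, so the exponent of MB-AIL cannot be improved there.

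**Remark 5.8 (Stochasticity versus memory).** On grids, deterministic and stochastic Markov experts have the same minimax rate up to logarithms. Memory does change the rate. An expert that tosses one biased coin and then plays either $a^0$ or $a^1$ throughout reveals only $N$ coin tosses. This forces gap $\Omega(N^{-1/2})$ for the rewards of Theorem 5.4.

## 6 Conclusion

For controlled random walks, the spectrum of the noise determines the demonstration complexity, which can be polynomially below the second-order bound. This is consistent with the worst-case theorems of Li et al. (2025). It shows that transition noise does not by itself force the $\epsilon^{-2}$ rate, and that $\epsilon^{-1}$ and $\epsilon^{-2}$ are not the only rates.

The results assume a transitive passive chain and bounded control, and we have not optimized the dependence on $b$. In particular, they do not cover grids with a constant per-step drift as $H$ grows. The dependence on $\log|\mathcal R|$ is shown to be tight only on grids.

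## A Proof of the Upper Bounds

Write $p_h$ for the law of $s_h$ under the policy being considered, and $\mathbb E_0$ for expectation under the stationary passive chain. The norm $\|\cdot\|$ is the $L^2$ norm over a fresh expert trajectory, with the training data held fixed. Put
$$\|u\|_m=\|u(X_m)\|,\qquad K_mu(x)=\mathbb E[u(X_{m+1})\mid X_m=x].$$

If $\tau>\tau_0$, then $\operatorname{Var}G(0)\le1\le C\tau$, which is all we need. So assume $\tau\le\tau_0$, and put $\theta=2b^2\tau$. Then $\lambda_k\ge2$, and
$$\theta\le\tfrac1{36},\qquad T\le2/\tau,\qquad\beta_k^\ell\le(k\lambda_k)^{-3}\le\tau^3/k^3.\tag{3}$$

### A.1 Technical Lemmas

For $m<T$, define $W_m[u]=\sum_j\operatorname{Var}_{P(\cdot|s_j,a_j)}(u^{(j)})$. Then $\mathbb EW_m[u]=\|M_m[u]\|^2$.

**Lemma A.1.** For all functions $u,f$ on $\mathcal S$,
$$D_m[u]^2\le\theta W_m[u],\qquad\|M_m[u]\|\le2\|u(X_{m+1})-f(X_m)\|,\qquad|(K_m-Q)u|\le2\sqrt{\theta K_m(u^2)}.$$

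*Proof.* Assumption 3.2 gives $\sum_{s'}(P-P_0)^2/P\le2b^2/H$ at every state-action pair. Applying Cauchy–Schwarz over $s'$ and then over $j$ proves the first inequality.

The variable $M=M_m[u]$ is orthogonal to functions of $X_m$. By (1),
$$\|M\|^2=\mathbb E\big[M\,(u(X_{m+1})-f(X_m)-D_m[u])\big]\le\|M\|\big(\|u(X_{m+1})-f(X_m)\|+\sqrt\theta\|M\|\big).$$
This proves the second inequality.

Both arguments also apply conditionally on $X_m$. The third inequality follows by taking $f=0$, since $(K_m-Q)u=\mathbb E[D_m[u]\mid X_m]$. ∎

**Lemma A.2 (Change of measure).** Fix a Markov policy and $\eta\le1$. Let $Z$ be the likelihood ratio of its first $w\le\eta H$ state transitions against the passive chain. Under $\mathbb E_0$, for $q\ge1$,
$$\|Z\|_{L^q}\le e^{qb^2\eta/2},\qquad\text{and}\qquad\|Z-1\|_{L^q}\le C\sqrt{q\eta}\quad\text{if }q\eta\le1.$$
Moreover, $\Gamma=2\exp(b^2+b\sqrt{2\log4k})$ satisfies
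$$\nu\{s:p_h(s)<\nu(s)/\Gamma\}\le1/(2k)\quad\text{for all }h.\tag{4}$$

*Proof.* Write $Z=\prod_h(1+\psi_h)$. The $\psi_h$ are martingale differences under $\mathbb E_0$, bounded by $b/\sqrt H\le1/2$. Thus
$$\sum_h\psi_h-b^2\eta\le\log Z\le\sum_h\psi_h,$$
and $\sum_h\psi_h$ is sub-Gaussian with variance proxy $b^2\eta$. This gives the first bound. The second follows from $|Z-1|\le|\log Z|(1+Z)$ and Hölder's inequality.

For (4), call the set $E$, and take $\eta=1$ and $t=b\sqrt{2\log4k}$. The event $Z<e^{-b^2-t}=2/\Gamma$ has passive probability at most $1/(4k)$. Therefore
$$\nu(E)/\Gamma\ge p_h(E)\ge(2/\Gamma)\big(\nu(E)-1/(4k)\big),$$
which rearranges to (4). ∎

Let $\mathcal E$ be the event that, for all $m<T$ and all $u\in\Phi$,
$$\frac1n\sum_iu(X_m^i)^2\ge\frac12\|u\|_m^2,\qquad\frac1n\sum_iW_m^i[u]\le2\|M_m[u]\|^2.\tag{5}$$
This event does not involve the reward.

**Lemma A.3.** Every $u\in\Phi$ satisfies $\|u\|_\infty^2\le k\,\nu(u^2)$. For any $\Gamma$ satisfying (4), $\Pr(\mathcal E^c)\le2kTe^{-n/(48\Gamma k)}$.

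*Proof.* Let $q_s$ be positive semidefinite quadratic forms on $\Phi$ such that $q_{gs}(u)=q_s(u\circ g)$ for every symmetry $g$. Put $\bar q=\sum_s\nu(s)q_s$.

On $\Phi/\ker\bar q$, the trace of $\bar q^{-1}q_s$ does not depend on $s$, by transitivity. Its average is at most $k$. Hence $q_s\le k\bar q$. Together with (4), this gives $\mathbb Eq_{s_h}\ge\bar q/(2\Gamma)$, and so
$$q_s\le2\Gamma k\,\mathbb Eq_{s_h}\quad\text{for all }s,h.$$

Apply this to $q_s(u)=u(s)^2$, which also proves the first claim, and to $q_s(u)=\operatorname{Var}_{P_0(\cdot|s)}(u^{(j)})$. Variances under $P$ lie between $1/2$ and $3/2$ times those under $P_0$. Therefore each of the random forms $u(X_m)^2$ and $W_m[u]$ is at most $6\Gamma k$ times its mean.

We use the matrix Chernoff bound (Tropp, 2012). For $n$ i.i.d. matrices $0\preceq A_i\preceq\kappa I$ of size at most $k$ and mean $I$, the average lies between $I/2$ and $2I$ except with probability $2ke^{-n/(8\kappa)}$, with each side contributing at most half of this. Normalize each form by its mean, modulo the kernel of that mean, and take a union bound over $m$. ∎

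On the grid, write $\operatorname{Lip}(u)=\max_{s,i}|u(s+\mathbf e_i)-u(s)|$. Let $\bar V_h$ be a policy's value function at step $h$.

**Lemma A.4 (Grid estimates).** For $L\ge C$, every Markov policy and reward satisfy $p_h\ge\nu/C$ and $\operatorname{Lip}(\bar V_h)\le C/L$. For every sufficiently small constant $\eta$, the following also hold during the last $\lfloor\eta H\rfloor$ steps.

1. $\operatorname{Lip}(\bar V_h)\le8\sqrt\eta/L$.
2. If the policy plays $0$ before these steps, then $\frac23\nu\le p_h\le\frac43\nu$.
3. For a state-only reward with passive value function $\bar V^0$, we have $\operatorname{Lip}(\bar V_h-\bar V_h^0)\le8b\sqrt\eta\max_{h'}\operatorname{Lip}(\bar V^0_{h'})$, with the maximum over these steps.

*Proof.* After $j$ passive steps, each coordinate has moved by $\mathrm{Bin}(2j,\frac12)-j$. By unimodality,
$$\|P_0^j(\cdot|s+\mathbf e_i)-P_0^j(\cdot|s)\|_1\le2\tbinom{2j}j4^{-j}\le2/\sqrt{j+1}.\tag{6}$$
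Also, $\operatorname{Lip}(P_0u)\le\operatorname{Lip}(u)$ and $|(P-P_0)u|\le(b/L)\operatorname{Lip}(u)$.

*Values.* Let $P_h^\pi$ and $r_h^\pi$ be the kernel and reward averaged over the policy's action. Unrolling the Bellman equation gives
$$\bar V_h=P_0^{t-h}\bar V_t+\sum_{j=0}^{t-h-1}P_0^j\big[r^\pi_{h+j}+(P^\pi_{h+j}-P_0)\bar V_{h+j+1}\big].$$
Let $\Lambda$ be the largest Lipschitz constant in a window of $w\le\eta H$ steps ending at $t$. By (6),
$$\Lambda\le\operatorname{Lip}(\bar V_t)+4\sqrt w\,(1/H+b\Lambda/L).$$
If $4b\sqrt\eta\le1/2$, then $\Lambda\le2\operatorname{Lip}(\bar V_t)+8\sqrt\eta/L$. Starting from $\bar V_{H+1}=0$ proves claim 1, and iterating over $O(1/\eta)$ windows proves the global bound.

In the last window, subtracting the passive equation gives $\operatorname{Lip}(\bar V_h-\bar V_h^0)\le4b\sqrt\eta\,\Lambda$. Hence $\Lambda\le2\max\operatorname{Lip}(\bar V^0_{h'})$, and claim 3 follows.

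*Densities.* Consider any stochastic kernels $P_h'=P_0(1+\psi_h)$ with $|\psi_h|\le3b/L$. Their state laws satisfy
$$p_t-p_{t_0}P_0^{t-t_0}=\sum_{h=t_0}^{t-1}p_h(P_h'-P_0)P_0^{t-h-1}.$$
With $j=t-h-1$, the summand evaluated at $y$ is
$$\sum_{s,z}p_h(s)P_0(s+z|s)\psi_h(s,s+z)\big[P_0^j(y|s+z)-P_0^j(y|s)\big].$$
By (6) and translation invariance, its absolute value is at most $6db\|p_h\|_\infty/(L\sqrt{j+1})$.

For $t-t_0\le\eta H$ and small $\eta$, the whole sum is at most $\frac14\max_h\|p_h\|_\infty$, with the maximum over the window. It is therefore at most $\frac13\|p_{t_0}\|_\infty$. This proves claim 2. Iterating gives $p_h\le C\nu$ for all such kernels.

Finally, write the policy's kernels as $P_0(1+\psi_h)$, and let $P_h'$ be $P_0/(1+\psi_h)$ with its rows normalized. The normalizers lie in $[1,1+2b^2/H]$, so $|P_h'/P_0-1|\le3b/L$. The upper bound just proved gives $\mathbb E_0[Z^{-1}\mathbf 1\{s_h=y\}]\le C\nu(y)$, where $Z$ is the likelihood ratio up to step $h$. By Cauchy–Schwarz, $\nu(y)^2\le p_h(y)\cdot C\nu(y)$. ∎

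### A.2 Variance of the Corrected Return

**Proposition A.5.** For each reward, there is a nonnegative function $\zeta$ of the training set with the following properties.

1. On $\mathcal E$, $\|G(\hat u)-J_r(\pi^E)\|\le C(\sqrt\tau+\zeta)$.
2. $\mathbb E\zeta\le C\sqrt\tau$.
3. On the grid with $L\ge C$ and $k\le L^d$, $\zeta\le C\sqrt\tau$ with probability at least $1-2e^{-n/16}$.

*Proof.* **Step 1: a reference correction.** Let $V_m$ be the expert's value function at the start of block $m$, with $V_{T+1}=0$. Let $\Pi_\Phi$ be the orthogonal projection onto $\Phi$ in $L^2(\nu)$. Define
$$u_m=\Pi_\Phi QV_{m+1},\qquad y_m=QV_{m+1}-u_m,\qquad F_m=V_m-QV_{m+1},\qquad e_m=V_m-u_m=F_m+y_m,$$
with $u_{T+1}=e_{T+1}=0$. By (1), $F_m=\mathbb E[R_m+D_m[V_{m+1}]\mid X_m]$.

We have $\|y_m\|_{L^2(\nu)}\le\beta_k^\ell$, and $\|y_m\|_\infty\le1+\sqrt k$ by Lemma A.3. Lemma A.2 gives $\|p_h/\nu\|_{L^2(\nu)}\le C$. Cauchy–Schwarz and (3) then yield $\|y_m\|_m^2\le C\sqrt k\,\beta_k^\ell\le C\tau^3$.

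The variables $R_m+V_{m+1}(X_{m+1})-V_m(X_m)$ are increments of the Doob martingale of the return. Their squared norms therefore sum to at most one. Since $0\le R_m\le\tau$, Lemma A.1 gives $\sum_m\|M_m[V_{m+1}]\|^2\le C$.

Put $Y_m=R_m+D_m[u_{m+1}]$. Further applications of Lemma A.1 give, in order,
$$\sum_m\|R_m+D_m[V_{m+1}]\|^2\le C\tau,\qquad\sum_m\|e_m\|_m^2\le C\tau,\qquad\sum_m\|Y_m\|^2\le C\tau.\tag{7}$$

Telescoping (1) shows that
$$G(V)-J_r(\pi^E)=\sum_m\big(R_m+D_m[V_{m+1}]-F_m(X_m)\big).$$
These terms are martingale differences because the expert is Markov. In addition, for any two sequences with difference $v$, orthogonality gives
$$\|G(u+v)-G(u)\|^2\le\|v_1\|_1^2+\sum_m\|M_m[v_{m+1}]\|^2.\tag{8}$$
Taking $v=e$ and using (7) and Lemma A.1, we obtain $\|G(u)-J_r(\pi^E)\|\le C\sqrt\tau$.

**Step 2: the regression is nearly well specified.** For $m<T$, write
$$Y_{m+1}=(u_m-Qu_{m+1})(X_m)+\gamma_m(X_m)+\xi_m,\qquad\mathbb E[\xi_m\mid X_m]=0.$$
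This defines the bias $\gamma_m$ and the noise $\xi_m$. Put $\kappa_m=(K_m-Q)e_{m+1}+y_m$ for $m<T$, and $\kappa_T=0$. The definitions give
$$\mathbb E[Y_{m+1}\mid X_{m+1}]=e_{m+1}-\kappa_{m+1},\qquad u_m-Qu_{m+1}=Qe_{m+1}-y_m.$$
By the Markov property,
$$\gamma_m=\kappa_m-K_m\kappa_{m+1}.\tag{9}$$
Lemma A.1 gives $\|\kappa_m\|_m\le2\sqrt\theta\|e_{m+1}\|_{m+1}+C\tau^{3/2}$. By (7) and Cauchy–Schwarz,
$$\sum_m\|\gamma_m\|_m\le C\sqrt\tau.\tag{10}$$

**Step 3: stability of the recursion.** Write $|x|_n^2=\frac1n\sum_ix_i^2$. If the first inequality in (5) holds at $m$ for all $u\in\Phi$, let $\mathsf L_m:\mathbb R^n\to\Phi$ be the least-squares map for the design $(X_m^i)_i$. Otherwise let $\mathsf L_m=0$. In both cases,
$$\|\mathsf L_mx\|_m\le\sqrt2\,|x|_n.\tag{11}$$

Below, the arguments of $\mathsf L_m$ and $|\cdot|_n$ are evaluated on the training set. Let $U_m=(\mathsf L_m\xi_m)(X_m)$, a function of the fresh trajectory, and define
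$$\zeta=\max_t\Big\|\sum_{t\le m<T}U_m\Big\|+\sqrt2\sum_m|\gamma_m|_n.$$

On $\mathcal E$, the errors $v_m=\hat u_m-u_m\in\Phi$ satisfy $v_T=v_{T+1}=0$ and
$$v_m-Qv_{m+1}=\mathsf L_m\big(\xi_m+\gamma_m+D_{m+1}[v_{m+2}]\big).$$
Put $\mu_m=\|M_m[v_{m+1}]\|$. The bounds (5) hold uniformly over $\Phi$, so they apply to the data-dependent $v_{m+2}$. With Lemma A.1 and (11), they give $\|\mathsf L_mD_{m+1}[v_{m+2}]\|_m\le2\sqrt\theta\,\mu_{m+1}$.

Telescoping (1) along the fresh trajectory gives
$$v_t(X_t)+\sum_{m\ge t}M_m[v_{m+1}]=\sum_{m\ge t}\big((v_m-Qv_{m+1})(X_m)-D_m[v_{m+1}]\big).$$
The left side has norm $A_t=(\|v_t\|_t^2+\sum_{m\ge t}\mu_m^2)^{1/2}$. Set $A_t=0$ for $t\ge T$, and let $j=\lfloor1/(36\theta)\rfloor\ge1$. Then
$$A_t\le\zeta+3\sqrt\theta\sum_{m\ge t}\mu_m\le\zeta+3\sqrt{\theta j}\,A_t+3\sqrt{\theta T}\,A_{t+j}.$$
Hence $A_t\le2\zeta+12bA_{t+j}$. Since $T/j\le288b^2$, iteration gives $A_1\le C\zeta$. Claim 1 follows from (8) and Step 1.

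**Step 4: the noise terms add in quadrature.** Let $\mathcal F_m$ be generated by the training trajectories up to the states $X_m^i$. The map $\mathsf L_m$ is $\mathcal F_m$-measurable. Given $\mathcal F_m$, the variables $\xi_m^i$ are independent and centered, and they are $\mathcal F_{m+2}$-measurable.

For each parity of $m$, the $U_m$ are therefore martingale differences with values in the Hilbert space $L^2$. By (11), $\mathbb E\|U_m\|^2\le2\|Y_{m+1}\|^2$. Doob's inequality, (7) and (10) prove claim 2.

**Step 5: exponential confidence on the grid.** The Fourier characters have modulus one, and $\operatorname{tr}Q\le C\tau^{-d/2}\le C\lambda_k^{d/2}\le Ck$. Thus
$$\|(I-\Pi_\Phi)Q\|_{\infty\to\infty}^2\le\sum_{j:\,\beta_j\le\beta_k}\beta_j^{2\ell}\le\beta_k^\ell\operatorname{tr}Q\le C\tau^3.$$
In particular, $\|y_m\|_\infty\le C\tau^{3/2}$ and $\|\Pi_\Phi Q\|_{\infty\to\infty}\le C$. Since $\Pi_\Phi Q$ commutes with translations, Lemma A.4 gives $\operatorname{Lip}(u_m)\le C/L$.

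The inequality $|D_m[u]|\le\ell b\operatorname{Lip}(u)/L$ now bounds $|Y_m|$, $\|F_m\|_\infty$ and $\|e_m\|_\infty$ by $C\tau$. By (9) and Lemma A.1, $\|\gamma_m\|_\infty\le C\tau^{3/2}$. The second term of $\zeta$ is therefore always at most $C\sqrt\tau$. Also, $|\xi_m^i|\le C_1\tau$ for a constant $C_1$.

Fix a parity, and let $S$ be the sum of the terms preceding $U_m$. By (11),
$$\|S+U_m\|^2\le\|S\|^2+2\langle S,U_m\rangle+2C_1^2\tau^2.$$
Again by (11), $\langle S,U_m\rangle=\sum_i\alpha_i\xi_m^i$ with $\mathcal F_m$-measurable coefficients satisfying $\sum_i\alpha_i^2\le2\|S\|^2/n$.

Let $x^2=4C_1^2\tau^2T$, and stop when the norm of the partial sum first exceeds $x$. By Hoeffding's lemma, the stopped sum of inner products is sub-Gaussian with variance proxy $x^4/(2n)$. If stopping occurs, this sum is at least $x^2/4$, which has probability at most $e^{-n/16}$. Since $x\le C\sqrt\tau$, a union bound over the two parities proves claim 3. ∎

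### A.3 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Let $n=\lfloor N/2B\rfloor$. Lemmas A.2 and A.3 and the hypothesis on $N$ give $\Pr(\mathcal E)\ge0.95$. By Proposition A.5 and the inequalities of Markov and Chebyshev, each test average is within $C\sqrt{\tau/n}$ of $J_r(\pi^E)$ with probability at least $3/4$.

The $B$ averages are independent. By Hoeffding's inequality, their median violates this bound with probability at most $e^{-B/8}\le\delta/|\mathcal R|$. A union bound and (2) finish the proof. ∎

*Proof of Theorem 5.2.* Let $n=\lfloor N/2\rfloor$. By Lemma A.4, condition (4) holds with a constant $\Gamma$. Since $T\le CN^2$, the choice of $k$ gives $\Pr(\mathcal E^c)\le N^{-2}/3$. Also, $2|\mathcal R|e^{-n/16}\le N^{-2}/3$.

Outside these failure events, Proposition A.5 bounds the variance of every corrected return by $C\tau\le C(\log N)(\log N/N)^{2/d}$. Condition on the training set and apply the same median argument. It gives errors at most $C\sqrt{\tau B/N}$ for all rewards, except with probability $N^{-2}/3$. Now use (2). The bound in expectation follows because the gap is at most one. ∎

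## B Proof of the Lower Bounds

We use three standard facts.

- **Unvisited bits.** Suppose independent fair bits select the expert's actions on disjoint cells. The likelihood of the demonstrations does not involve the bits of unvisited cells. Those bits therefore remain independent and fair given the data and the learner's randomness.
- **Performance difference.** The difference $J_r(\pi')-J_r(\pi)$ is the expected sum, along $\pi'$, of the advantages of $\pi$.
- **Two-point bound.** If two data laws have KL divergence at most $1/2$ and their target values differ by $\Delta$, every estimator has expected absolute error at least $\Delta/4$ under one of them.

For $\mathcal R=\{r,1/H-r\}$, the gap equals $|J_r(\pi^E)-J_r(\hat\pi)|$.

### B.1 Technical Lemmas

Let $\operatorname{hit}_\ell(E)$ be the probability that the stationary passive chain visits $E$ among $s_1,\dots,s_\ell$.

**Lemma B.1 (Rarely visited sets).** Let $k=40N\le|\mathcal S|$ and $1\le\ell\le H/(\lambda_k\log k)$. There are disjoint sets $E_1,\dots,E_N$ such that
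$$\nu(E_j)\le1/N,\qquad\operatorname{hit}_\ell(E_j)\le C/N,\qquad\sum_j\nu(E_j)\ge1/3.$$

*Proof.* **A concentrated function of low energy.** Let $\phi(s)\in\mathbb R^{k'}$ list the $L^2(\nu)$-orthonormal eigenfunctions with eigenvalue at least $\beta_k$. Then $k'\ge k$, and transitivity gives $|\phi(s)|^2=k'$.

Put $\rho(s,s')=\langle\phi(s),\phi(s')\rangle/k'$. For independent uniform states, $\mathbb E\rho^2=1/k'$. For consecutive passive states, $\mathbb E\rho\ge\beta_k$.

Take a standard Gaussian vector $\mathbf g$, let $\alpha^2=2\log k$, and define
$$u(s)=\exp\big(\alpha\langle\mathbf g,\phi(s)\rangle/\sqrt{k'}-\alpha^2\big).$$
Then $\mathbb E_{\mathbf g}[u(s)u(s')]=e^{-\alpha^2(1-\rho(s,s'))}$. Writing $\mathcal D(u)=\mathbb E_0(u(s_2)-u(s_1))^2$, we get
$$\mathbb E_{\mathbf g}\,\nu(u^2)=1,\qquad\mathbb E_{\mathbf g}\,\nu(u)^2\le\frac4{k'}+e^{-\alpha^2/2}\le\frac5k,\qquad\mathbb E_{\mathbf g}\,\mathcal D(u)\le2\alpha^2(1-\beta_k)\le\frac4\ell.$$
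Some outcome therefore has $\nu(u^2)\ge\frac k{10}\nu(u)^2+\frac\ell8\mathcal D(u)$. After rescaling,
$$\nu(u^2)=1,\qquad\nu(u)^2\le10/k,\qquad\mathcal D(u)\le8/\ell.$$

**A level set.** We use the forward–backward martingale decomposition of Lyons and Zheng (1988), in the discrete form of Naor et al. (2006):
$$u(s_{j+1})-u(s_{j-1})=[u(s_{j+1})-P_0u(s_j)]-[u(s_{j-1})-P_0u(s_j)].$$
The two brackets are forward and backward martingale differences, each with second moment at most $\mathcal D(u)$. Summing over each parity and applying Doob's inequality gives
$$\mathbb E_0\max_{j\le\ell}u(s_j)^2\le C(1+\ell\mathcal D(u))\le C_0.$$

Let $A_t=\{u^2>t\}$ and $t_0=(4\nu(u))^{-2}$. Markov's inequality gives $\nu(A_t)\le\nu(u)/\sqrt t$. Consequently $\nu(A_t)\le1/N$ for $t\ge t_0$, and
$$\int_{t_0}^\infty\nu(A_t)\,dt\ge\tfrac12,\qquad\int_0^\infty\operatorname{hit}_\ell(A_t)\,dt\le C_0.$$
Some level set $A$ thus has $0<\nu(A)\le1/N$ and $\operatorname{hit}_\ell(A)\le2C_0\nu(A)$.

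**Packing.** Draw $N$ batches, each containing $\lfloor1/(N\nu(A))\rfloor$ images of $A$ under independent uniform symmetries. Let $E_j$ be the union of batch $j$, with all earlier batches removed. The first two claims hold by union bounds. Each state is covered with probability at least $1-e^{-1/2}>1/3$, so some outcome satisfies the third. ∎

**Lemma B.2.** Suppose $f:\{0,1\}^U\to\mathbb R$ increases by at least $\omega$ whenever one bit changes from $0$ to $1$. For uniform $\xi$ and every $x\in\mathbb R$, $\mathbb E|f(\xi)-x|\ge c\,\omega\sqrt U$.

*Proof.* Order the coordinates uniformly at random, and draw $j\sim\mathrm{Bin}(U,\frac12)$. Let $\xi$ and $\xi'$ indicate the first $j$ and the first $U-j$ coordinates. Both are uniform, and $|f(\xi)-f(\xi')|\ge\omega|2j-U|$. Apply the triangle inequality and $\mathbb E|2j-U|\ge c\sqrt U$. ∎

### B.2 Proof of Theorem 5.4

Put $k=40N$, $q=\log k$ and $\eta=c_1/q$, where $c_1\le1$ is chosen at the end. Until then, constants do not depend on $c_1$.

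**Case 1: $\lambda_k>\eta H$.** Consider experts that play $a^1$ independently with probability $x$ at every step, and $a^0$ otherwise. Their value is $x$. For $x=\frac12$ and $x=\frac12+(16NH)^{-1/2}$, the data have KL divergence at most $1/4$. The two-point bound gives a gap of at least $c/\sqrt{NH}\ge c\eta/\sqrt{N\lambda_k}$.

**Case 2: $\lambda_k\le\eta H$.** Here $k\le|\mathcal S|$. Put $w=\lfloor\eta H\rfloor$, $\ell=\lfloor\eta H/\lambda_k\rfloor\ge1$ and $\tau=\ell/H$.

A cell $z=E_j\times I$ combines a set from Lemma B.1 with one of $\lfloor w/\ell\rfloor$ disjoint intervals of length $\ell$ in the first $w$ steps. Give it weight $\omega_z=\tau\nu(E_j)$. There are at most $N\eta/\tau$ cells, and their total weight is at least $\eta/12$.

Draw independent fair bits $\xi_z$. The expert plays $a^1$ on cells with $\xi_z=1$, and $a^0$ everywhere else. Write its value as
$$J(\xi)=\sum_z\omega_z\xi_z+\operatorname{Rem}(\xi).$$

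*The linear term.* By Lemma A.2 and Hölder's inequality, a trajectory visits a given cell with probability at most $\|Z\|_{L^q}(C/N)^{1-1/q}\le C/N$. Each cell is therefore unvisited with probability at least $c$.

Given the data, the linear term is symmetric about its mean. Khintchine's inequality and Cauchy–Schwarz show that every estimator of it has expected error at least
$$c\,\mathbb E\Big(\sum_{z\text{ unvisited}}\omega_z^2\Big)^{1/2}\ge\frac{c\eta}{\sqrt{N\eta/\tau}}=c\sqrt{\eta\tau/N}.\tag{12}$$

*The remainder.* Fix $\xi$. Its value functions satisfy $0\le\bar V_h\le\eta$ and $\bar V_{w+1}=0$. Put
$$\sigma_h(s)^2=\operatorname{Var}_{P_0(\cdot|s)}(\bar V_{h+1}),\qquad\Sigma=\sum_{h\le w}\nu(\sigma_h^2).$$
The Bellman equation gives $|\bar V_h-P_0\bar V_{h+1}|\le1/H+b\sigma_h/\sqrt H$. By stationarity of $\nu$,
$$\nu(\sigma_h^2)\le\nu(\bar V_{h+1}^2)-\nu(\bar V_h^2)+2\eta\big(1/H+b\,\nu(\sigma_h)/\sqrt H\big).$$
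Summing yields $\Sigma\le2\eta^2+2b\eta\sqrt{\eta\Sigma}$, so $\Sigma\le C\eta^2$.

Flip the bit of $z=E_j\times I$, and let $p_h'$ be the new state laws. By the performance difference identity, the remainder changes in absolute value by at most
$$\frac1H\sum_{h\in I}|p_h'(E_j)-\nu(E_j)|+\frac{2b}{\sqrt H}\sum_{h\in I}\sum_{s\in E_j}p_h'(s)\sigma_h(s).$$
Lemma A.2 and Hölder's inequality give
$$|p_h'(E_j)-\nu(E_j)|\le\frac{C\sqrt{c_1}}N,\qquad\sum_{s\in E_j}\frac{p_h'(s)^2}{\nu(s)}\le\frac CN.$$
By Cauchy–Schwarz, the squared change is at most
$$\frac{Cc_1\tau^2}{N^2}+\frac{C\tau}N\sum_{(s,h)\in z}\nu(s)\sigma_h(s)^2.$$
Sum over the cells and apply the Efron–Stein inequality:
$$\operatorname{Var}(\operatorname{Rem})\le Cc_1\eta\tau/N+C\eta^2\tau/N\le Cc_1\eta\tau/N.$$

Now $J_r(\hat\pi)-\mathbb E\operatorname{Rem}$ is an estimator of the linear term. By (12), the gap averaged over $\xi$ is at least $(c-C\sqrt{c_1})\sqrt{\eta\tau/N}$. Choose $c_1$ small and use $\tau\ge\eta/(2\lambda_k)$. ∎

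### B.3 Proof of Theorem 5.5

Fix a small constant $\eta$ for which Lemma A.4 applies. Let
$$g=\lfloor LN^{-1/d}\rfloor\ge1,\qquad\omega=(g/L)^{d+2}\asymp N^{-1-2/d}.$$
Pack the grid with cubes of side $g$, and pack the last $\lfloor\eta H\rfloor$ steps with intervals of length $g^2$. This gives $\Theta(N)$ cubes and $\Theta(1/\omega)$ cells. An independent fair bit selects $\mathbf e_1$ or $0$ on each cell. The expert plays $0$ elsewhere.

Suppose a trajectory visits a cell. Over the rest of its interval, each coordinate has drift at most $bg$ and martingale variance at most $g^2$. By Chebyshev's inequality, the trajectory ends the interval within distance $Cg$ of the cube with conditional probability at least $1/2$. Since $p_h\le\frac43\nu$, the visiting probability is at most $C(g/L)^d\le C/N$. Each cell is thus unvisited by all demonstrations with probability at least $c$.

**Part 1.** Divide the cubes into $m$ nearly equal groups. Let
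$$r_j(s,a)=\mathbf 1\{s\in\text{group }j,\ a=\mathbf e_1\}/H,\qquad\mathcal R=\Big\{\frac1{2H}+\frac12\sum_j\vartheta_jr_j:\ \vartheta\in\{\pm1\}^m\Big\}.$$
Then $\operatorname{Gap}(\hat\pi)=\frac12\sum_j|J_{r_j}(\pi^E)-J_{r_j}(\hat\pi)|$.

On a cell of group $j$, Lemma A.4 shows that the action value of $\mathbf e_1$ under $r_j$ exceeds that of $0$ by at least $(1-8b\sqrt\eta)/H\ge1/(2H)$. Also, $p_h\ge\frac23\nu$. Switching the cell from $0$ to $\mathbf e_1$ therefore raises $J_{r_j}$ by at least $\omega/3$, whatever the other bits are.

Let $U_j$ count the unvisited cells of group $j$. Condition on the data and on all other bits. Lemma B.2 bounds the conditional error for $r_j$ below by $c\omega\sqrt{U_j}$.

Since $U_j\le C/(m\omega)$ and $\mathbb EU_j\ge c/(m\omega)$, we have $\mathbb E\sqrt{U_j}\ge c/\sqrt{m\omega}$. Summing over $j$ gives $\mathbb E\operatorname{Gap}\ge c\sqrt{m\omega}$, as claimed.

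**Part 2.** Write $x=2\pi s^{(1)}/L$. The passive value function for $r_+$ is $\bar V_h^0=\text{const}+\alpha_h\sin x$, where
$$\alpha_h=\frac1{2H}\sum_{j=0}^{H-h}\cos^{2j}(\pi/L)\asymp\frac{H-h+1}H.$$
Direct computation gives
$$P\bar V_{h+1}^0(s,\pm\mathbf e_1)-P_0\bar V_{h+1}^0(s)=\pm\frac b{2L}\,\alpha_{h+1}\sin(2\pi/L)\cos x.\tag{13}$$

Keep only the cells in the first half of the time window on which $\cos x\ge1/2$. There are still $\Theta(1/\omega)$ of them. On these cells, (13) is at least $c\eta/H$ for the action $\mathbf e_1$.

Within the window, $\operatorname{Lip}(\bar V_h^0)\le\pi\eta/L$. By claim 3 of Lemma A.4, replacing $\bar V^0$ with the expert's value function changes (13) by at most $C\eta^{3/2}/H$. These two constants do not depend on $\eta$. For small fixed $\eta$, every bit therefore raises $J_{r_+}$ by at least a constant times $\omega$. The argument of part 1 applies with one group.

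**Part 3.** Let $\pi_t$ play $\operatorname{sign}(\cos x)\,\mathbf e_1$ with probability $t$, and $0$ otherwise. The performance difference identity, (13) and $p_h\ge\nu/C$ give $J_{r_+}(\pi_t)-J_{r_+}(\pi_0)\ge ct$.

The state kernel of $\pi_t$ has $\chi^2$ divergence at most $t^2b^2/H$ from $P_0$. Hence $N$ state trajectories have KL divergence at most $Nt^2b^2$. Take $t=1/(2b\sqrt N)$ and apply the two-point bound. ∎
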